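# Argument Revision in DeLP: Two Counterexamples and a Short Proof for a Corrected Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

This article examines the argument warranting revision that Moguillansky, Rotstein, Falappa, García and Simari defined for Defeasible Logic Programming (DeLP). Their main theorem asserts that the operator satisfies inclusion, success and core-retainment. We show that the assertion is false as published: success fails on one small program, and core-retainment on another. We then change one definition, so that the effect of the deleted rules is evaluated jointly, and derive all three postulates for the resulting operator from two short lemmas. The hypotheses are the original ones: finite programs, minimally-warranting incisions and, tacit in the original, a preference among arguments that is stable under deletion of rules. Under an additional condition, implied by strict preservation and also by profitability, the two operators coincide and the published statement holds unchanged.

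**Keywords:** Logic Programming, Belief Revision, Argumentation, Dialectical Trees.

## 1 Introduction and Background

Defeasible Logic Programming (García and Simari 2004) draws conclusions from contradictory programs by confronting arguments in a *dialectical tree*. Argument Theory Change (ATC) (Rotstein et al. 2008) asks how a theory should be modified so that a new argument wins this confrontation. Moguillansky et al. (2013), hereafter MRFGS, answer the question for DeLP with an operator that adds the new argument and then deletes some defeasible rules. Their main result, Theorem 12, states that this operator satisfies inclusion, success and core-retainment. (We follow the numbering of the arXiv version.)

The published proof rests on a classification of argumentation lines by regular expressions, an analysis of adjacent lines, and a theory of effective alterations. Our aim is a simpler proof. The statement cannot be proved exactly as printed, because it is false. We establish the following instead.

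1. The published operator can violate success, and it can violate core-retainment (Theorem 1).
2. After one auxiliary function is replaced, the operator satisfies all three postulates for every minimally-warranting incision function (Theorem 2). The proof uses none of the machinery just listed.
3. If the incisions of the attacking set cut only lines of that set, and only at con arguments, the replacement has no effect. In this case the postulates hold for the published operator (Theorem 3).

Throughout, programs are finite and the preference between two arguments does not change when other defeasible rules are deleted. We take definitions from MRFGS, but none of their results.

Section 2 describes the difficulty informally. Sections 3 and 4 give the background. Section 5 presents the published operator, the counterexamples, the corrected operator, and the relation between the two. Section 6 reviews earlier work, and Section 7 concludes.

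## 2 Motivation

Suppose that a legal claim faces three objections. The third is refuted twice over, by two independent statutes. The first objection relies on one of these statutes, and the second relies on the other. Repealing either statute disposes of an objection at no apparent cost, since the third remains refuted. Repealing both revives the third objection.

The published operator looks for such side effects one deletion at a time, and so it misses this one. Examining the tree left by all the deletions together removes the error. It also shortens the proof, since we no longer need to predict how separate deletions interact.

## 3 Overviews

### 3.1 Defeasible Logic Programming Overview

A *program* $\mathcal P=(\Pi,\Delta)$ consists of a finite non-contradictory set $\Pi$ of facts and strict rules, and a finite set $\Delta$ of defeasible rules, written $h\prec b_1,\dots,b_n$. We also regard $\mathcal P$ as the set $\Pi\cup\Delta$. Strong negation is written $\sim$.

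An *argument* for a literal $\alpha$ is a minimal set $\mathcal B\subseteq\Delta$ such that $\Pi\cup\mathcal B$ is non-contradictory and derives $\alpha$. An argument $\mathcal C$ *counter-argues* $\mathcal B$ if its conclusion, together with $\Pi$, contradicts the conclusion of a sub-argument of $\mathcal B$. It is a *proper defeater* if it is preferred to that sub-argument, and a *blocking defeater* if neither is preferred to the other. (Comparing $\mathcal C$ with the whole of $\mathcal B$ gives the same trees in our examples.)

A sequence in which each argument defeats the preceding one is *acceptable* if:

- no argument is repeated;
- no two consecutive defeats are blocking; and
- the arguments in odd positions are jointly non-contradictory with $\Pi$, and so are those in even positions.

The acceptable sequences starting with $\mathcal A$, ordered by extension, form the finite *dialectical tree* of $\mathcal A$. Each node is labeled by the last argument of its sequence. Nodes in odd positions, including the root, are *pro*, and the others are *con*. A *line* of a tree is a path from the root to a leaf. Its initial parts are its *upper segments*. Two distinct lines *part* at their last common node.

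A node is marked $U$ (undefeated) if all its children are marked $D$ (defeated), and is marked $D$ otherwise. In particular, leaves are marked $U$. If the root is marked $U$, then $\mathcal A$ is *warranted* and the tree is *warranting*.

As announced, we assume that the preference between two arguments is unaffected by deleting defeasible rules that belong to neither. MRFGS use this when they identify a pruned tree with the tree of the reduced program.

### 3.2 Belief Revision Overview

An *external argument* for $\mathcal P$ is a set $\mathcal A\not\subseteq\Delta$ that is an argument of $\mathcal P'=(\Pi,\Delta\cup\mathcal A)$. The postulates for a revision $\mathcal P*\mathcal A$ are the following.

**(inclusion)** $\mathcal P*\mathcal A\subseteq\mathcal P\cup\mathcal A$.

**(success)** The program $\mathcal P*\mathcal A$ warrants $\mathcal A$.

**(core-retainment)** For each $\varphi\in\mathcal P\setminus(\mathcal P*\mathcal A)$ there is $\mathcal Q\subseteq\mathcal P$ such that $\mathcal Q\cup\mathcal A$ warrants $\mathcal A$ and $\mathcal Q\cup\mathcal A\cup\{\varphi\}$ does not.

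From now on, $\mathcal T$ is the dialectical tree of $\mathcal A$ in $\mathcal P'$.

## 4 About Attacking Lines and Marking

We need two elementary facts about trees.

**Proposition 1.** *Let $\Psi$ be a set of defeasible rules disjoint from $\mathcal A$. The tree of $\mathcal A$ in $\mathcal P'\setminus\Psi$ is obtained from $\mathcal T$ by deleting each node whose argument meets $\Psi$, together with its descendants.*

*Proof.* Being an argument, a defeater or an acceptable sequence depends only on $\Pi$, the rules involved, and the preference. Hence the acceptable sequences of $\mathcal P'\setminus\Psi$ are those of $\mathcal P'$ that use no rule of $\Psi$. $\square$

**Definition 1 (Attacking Lines and Attacking Set).** A line is **attacking** if its pro nodes are marked $D$ and its con nodes are marked $U$. The **attacking set** $Att(\mathcal H)$ of a tree $\mathcal H$ is an inclusion-maximal set of attacking lines no two of which part at a con node. An *alteration criterion* chooses among such sets.

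**Proposition 2.** *Every attacking line ends in a con node. A tree $\mathcal H$ is warranting iff $Att(\mathcal H)=\emptyset$.*

*Proof.* The first claim holds because leaves are marked $U$. If the root is marked $U$, no line is attacking. If it is marked $D$, walk down the tree, moving from a $D$ node to a $U$ child and from a $U$ node to any child. The marks alternate, so on reaching a leaf we have an attacking line. By maximality, $Att(\mathcal H)\neq\emptyset$. $\square$

## 5 The Model of Change

### 5.1 Selections, Incisions and Closed Lines

If $\mathcal T$ consists of the root alone, no rule is removed and the postulates are immediate. We therefore assume that every line has a con node.

A *selection function* $\gamma$ chooses a con node $\gamma(\lambda)$ in each line $\lambda$ of $\mathcal T$. An *incision function* $\sigma$ chooses a non-empty subset of each non-empty argument, namely the first in a total order called the *rule-based criterion*. We call $\sigma(\gamma(\lambda))$ the *incision of* $\lambda$. The preservation principle of MRFGS amounts to the following.

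**(Preservation)** For all lines $\lambda,\lambda'$ of $\mathcal T$, no argument strictly above $\gamma(\lambda)$ in $\lambda$ meets the incision of $\lambda'$.

**Definition 2 (Minimally-warranting Incision).** The function $\sigma$ is **minimally-warranting** if it satisfies preservation and its values are singletons.

Such functions exist, as MRFGS observe. Select the second node of every line. Its argument defeats $\mathcal A$, so it is not contained in the non-contradictory argument $\mathcal A$. It then suffices to put first the singletons of rules outside $\mathcal A$, followed by the remaining singletons.

Fix any $\gamma$ and any $\sigma$ that is minimally-warranting for it. Write $\{\varphi_\lambda\}$ for the incision of $\lambda$. For a set $X$ of lines of $\mathcal T$, put
$$\Sigma(X)=\{\varphi_\lambda\mid\lambda\in X\}.$$
By preservation, $\Sigma(X)\cap\mathcal A=\emptyset$.

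**Definition 3 (Hypothetical Tree and Closed Lines).** The **hypothetical tree** $\mathcal H_X$ is the tree of $\mathcal A$ in $\mathcal P'\setminus\Sigma(X)$, as described by Proposition 1. The set $X$ **cuts** a line of $\mathcal T$ at its uppermost node whose argument meets $\Sigma(X)$, if there is one. The set $Cl(X)$ of **closed** lines consists of the lines that $X$ cuts at a con node.

**Lemma 1.** *$X\subseteq Cl(X)$ for every set $X$ of lines of $\mathcal T$.*

*Proof.* If $\lambda\in X$, then $\Sigma(X)$ meets the con argument $\gamma(\lambda)$ and, by preservation, nothing above it. $\square$

### 5.2 Recognizing the Lines to Alter

The operator also depends on an *open function* $O$, which assigns to each set $X$ of lines of $\mathcal T$ a set of lines regarded as threatening. We leave this function as a parameter.

**Definition 4 (Revision Determined by an Open Function).** The **alteration set** $\Lambda$ is the limit of the increasing sequence
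$$X_0=\emptyset,\qquad X_{k+1}=X_k\cup O(X_k).$$
Call $X$ **balanced** if $O(X)\subseteq Cl(X)$. The **incision-aware alteration set** $\Theta$ is an inclusion-minimal balanced subset of $\Lambda$, chosen so that $\Sigma(\Theta)$ comes first in the rule-based criterion. The revised program is $\mathcal P'\setminus\Sigma(\Theta)$.

The sequence stabilizes because $\mathcal T$ is finite. At its limit, Lemma 1 gives
$$O(\Lambda)\subseteq\Lambda\subseteq Cl(\Lambda).\tag{1}$$
Thus $\Lambda$ is balanced, and $\Theta$ exists.

**Definition 5 (The Published Operator).** Let $op(\lambda)$ be the set of lines of $\mathcal T$ that have a proper upper segment in $Att(\mathcal H_{\{\lambda\}})$. The operator $*^\omega$ is determined by
$$O^\omega(X)=Att(\mathcal T)\cup\bigcup_{\lambda\in X}op(\lambda).$$

This is the operator of MRFGS (Definitions 27–30 and 34), who call $O^\omega$ and $Cl$ the context-sensitive collaterality functions.

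In the next two examples, $\Pi=\{t\}$ and an argument is preferred to another iff it has higher rank. The rule-based criterion puts singletons before larger sets.

**Example 1 (Failure of success).** Let $\mathcal A=\{a\prec t\}$, and let $\Delta$ be the union of the arguments

$$\begin{array}{ll}
\mathcal B_1=\{({\sim}a\prec p),(p\prec t)\}, & \mathcal C_1=\{({\sim}b\prec p),(p\prec t)\},\\
\mathcal B_2=\{({\sim}a\prec q),(q\prec t)\}, & \mathcal C_2=\{({\sim}b\prec q),(q\prec t)\},\\
\mathcal B_3=\{({\sim}a\prec b),(b\prec t)\}. &
\end{array}$$

The only other arguments are the sub-arguments for $p,q,b,t$. Give rank 0 to $\mathcal A$, rank 2 to $\mathcal C_1,\mathcal C_2$, and rank 1 to the rest. The lines of $\mathcal T$ are
$$\lambda_1=[\mathcal A,\mathcal B_1],\quad\lambda_2=[\mathcal A,\mathcal B_2],\quad\lambda_3=[\mathcal A,\mathcal B_3,\mathcal C_1],\quad\lambda_4=[\mathcal A,\mathcal B_3,\mathcal C_2].$$
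The attacking set must be $\{\lambda_1,\lambda_2\}$, and the selections are forced. Let the rule-based criterion incise $p\prec t$, $q\prec t$ and $b\prec t$ from $\mathcal B_1$, $\mathcal B_2$ and $\mathcal B_3$ respectively. Only the root lies above a selection, so $\sigma$ is minimally-warranting.

In $\mathcal H_{\{\lambda_1\}}$ the arguments $\mathcal B_1$ and $\mathcal C_1$ have disappeared, but $\mathcal C_2$ still defeats $\mathcal B_3$. The only attacking line is $\lambda_2$, which is not a proper upper segment of any line. Hence $op(\lambda_1)=\emptyset$, and symmetrically $op(\lambda_2)=\emptyset$. Therefore $\Lambda=\{\lambda_1,\lambda_2\}$. Since $Cl(\{\lambda_i\})=\{\lambda_i\}$ for $i=1,2$, no proper subset is balanced, and $\Theta=\Lambda$.

The revision thus deletes $p\prec t$ and $q\prec t$. The resulting tree is the single line $[\mathcal A,\mathcal B_3]$, and $\mathcal A$ is not warranted.

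**Example 2 (Failure of core-retainment).** Let $\mathcal A=\{(a\prec d),(d\prec t)\}$. Put $\psi=({\sim}d\prec t)$ and $\varphi=({\sim}y\prec x)$, and let $\Delta$ be the union of the following arguments.

| Rank | Arguments |
|---|---|
| 1 | $\mathcal B_1=\{\psi\}$ and $\mathcal B_2=\{{\sim}a\prec t\}$ |
| 2 | $\mathcal C_1=\{(a\prec x),(x\prec y),(y\prec t)\}$ and $\mathcal C_2=\{(a\prec x),(x\prec z),(z\prec t)\}$ |
| 3 | $\mathcal E=\{\varphi,(x\prec z),(z\prec t)\}$ |
| 4 | $\mathcal F_1=\{({\sim}z\prec{\sim}d),\psi\}$ and $\mathcal F_2=\{({\sim}z\prec{\sim}d,t),\psi\}$ |

The remaining arguments are $\mathcal A$ and the sub-arguments for $d,x,y,z,t$. They receive rank 0. The lines of $\mathcal T$ are
$$\begin{array}{ll}
\lambda_1=[\mathcal A,\mathcal B_1], & \lambda_3=[\mathcal A,\mathcal B_2,\mathcal C_2,\mathcal F_1],\\
\lambda_2=[\mathcal A,\mathcal B_2,\mathcal C_1,\mathcal E], & \lambda_4=[\mathcal A,\mathcal B_2,\mathcal C_2,\mathcal F_2].
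\end{array}$$
Although $\mathcal F_i$ defeats $\mathcal E$, it cannot extend $\lambda_2$, since the pro arguments would then derive both $d$ and ${\sim}d$.

All four lines are attacking. The candidates for the attacking set are $\{\lambda_1,\lambda_2\}$ and $\{\lambda_1,\lambda_3,\lambda_4\}$. Let the alteration criterion prefer the first, in keeping with the cardinality criterion that MRFGS suggest. Select the leaf of each line. Incise $\varphi$ from $\mathcal E$, and $\psi$ from the other leaves. These two rules occur only in leaves, so $\sigma$ is minimally-warranting.

Every cut leaves a segment ending in a pro node, so $op$ is always empty and $\Lambda=\{\lambda_1,\lambda_2\}$. Neither of these lines closes the other. Hence $\Theta=\Lambda$, and $\varphi$ is deleted.

Suppose that $\mathcal Q\subseteq\mathcal P$ witnesses core-retainment for $\varphi$. Since $\mathcal Q\cup\mathcal A$ warrants $\mathcal A$, we have $t\in\mathcal Q$ and $\psi\notin\mathcal Q$. Adding $\varphi$ changes the tree, and the only node of $\mathcal T$ that uses $\varphi$ is the leaf of $\lambda_2$. So the tree for $\mathcal Q\cup\mathcal A\cup\{\varphi\}$ contains all of $\lambda_2$. It then also contains $\mathcal C_2$, because $\mathcal C_2\subseteq\mathcal C_1\cup\mathcal E$. Without $\psi$, the node $\mathcal B_1$ is absent and $\mathcal C_2$ is a leaf. Hence $\mathcal B_2$ is defeated and $\mathcal A$ is warranted, contrary to the choice of $\mathcal Q$.

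**Remark 1.** MRFGS describe a hypothetical tree by a list of truncated lines, some of which may end at inner nodes. Counting these as lines affects neither example. In the trees $\mathcal H_{\{\lambda_1\}}$ and $\mathcal H_{\{\lambda_2\}}$ of Example 1 they are marked $[D]$ or $[D,D]$, and in Example 2 they have odd length. None of them is attacking.

The two examples prove the following.

**Theorem 1.** *With minimally-warranting incisions, the operator $*^\omega$ satisfies neither success nor core-retainment in general.*

### 5.3 The Corrected Revision Operator

We keep Definitions 1–4, and read the open lines from the tree left by all the incisions of $X$ together.

**Definition 6 (The Corrected Operator).** The operator $*^c$ is determined by
$$O^c(X)=\{\lambda\text{ a line of }\mathcal T\mid\text{some upper segment of }\lambda\text{, possibly }\lambda\text{ itself, is in }Att(\mathcal H_X)\}.$$

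With this function an open line is never closed, and balance becomes an exact test for warrant.

**Lemma 2.** *$O^c(X)\subseteq Cl(X)$ iff $\mathcal H_X$ is warranting.*

*Proof.* If $\mathcal H_X$ is warranting, then $O^c(X)=\emptyset$ by Proposition 2. Otherwise, take $\mu\in Att(\mathcal H_X)$ and extend it to a line $\lambda$ of $\mathcal T$, so that $\lambda\in O^c(X)$. The last node of $\mu$ is a con node and a leaf of $\mathcal H_X$. So either $\lambda=\mu$ is not cut, or $\lambda$ is cut at the next node, which is pro. In both cases $\lambda\notin Cl(X)$. $\square$

**Theorem 2.** *Let $\mathcal P$ be a finite program, $\mathcal A$ an external argument, and the preference stable under deletion of defeasible rules. For any selection function, minimally-warranting incision function and choice of attacking sets, $\mathcal P*^c\mathcal A$ is defined and satisfies inclusion, success and core-retainment.*

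*Proof.* The set $\Theta$ exists by (1). Inclusion holds because $\mathcal P*^c\mathcal A=(\mathcal P\cup\mathcal A)\setminus\Sigma(\Theta)$. Success follows from Lemma 2, since $\Theta$ is balanced.

A deleted rule has the form $\varphi_\lambda$ with $\lambda\in\Theta$. By minimality, $Y=\Theta\setminus\{\lambda\}$ is not balanced, so $\mathcal H_Y$ is not warranting by Lemma 2. In particular $\Sigma(Y)\ne\Sigma(\Theta)$, and hence $\Sigma(Y)=\Sigma(\Theta)\setminus\{\varphi_\lambda\}$. Put $\mathcal Q=\mathcal P\setminus\Sigma(\Theta)$. Since no incision meets $\mathcal A$,
$$\mathcal Q\cup\mathcal A=\mathcal P'\setminus\Sigma(\Theta),\qquad\mathcal Q\cup\mathcal A\cup\{\varphi_\lambda\}=\mathcal P'\setminus\Sigma(Y).$$
The first program warrants $\mathcal A$ and the second does not. $\square$

The same witness $\mathcal Q$ serves for every deleted rule: restoring any one of them to the revised program destroys the warrant.

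**Example 3.** In Example 1 we now have $O^c(\{\lambda_1,\lambda_2\})=\{\lambda_3,\lambda_4\}$, and $*^c$ also deletes $b\prec t$. In Example 2 the set $\{\lambda_1\}$ is now balanced, so $*^c$ deletes $\psi$ and keeps $\varphi$.

### 5.4 Interrelating the Two Operators

This section is not needed for Theorem 2. It identifies a case in which the published theorem holds as printed.

**(Confinement)** If $\lambda\in Att(\mathcal T)$, then $\{\lambda\}$ cuts only lines of $Att(\mathcal T)$, and cuts them at con nodes.

Each of two principles of MRFGS implies confinement. *Strict preservation* allows an incision to cut only its own line, at the selected node. *Profitability* allows it to cut only lines of the attacking set, at their selected nodes. The published proof of Theorem 12 invokes strict preservation, although its hypotheses supply only preservation.

**Theorem 3.** *Under the hypotheses of Theorem 2 and confinement, $\mathcal P*^\omega\mathcal A=\mathcal P*^c\mathcal A$. Consequently, $\mathcal P*^\omega\mathcal A$ satisfies the three postulates.*

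*Proof.* Write $W=Att(\mathcal T)$. If $W=\emptyset$, neither operator deletes anything, so assume $W\neq\emptyset$. We claim that, for $X\subseteq W$,
$$\mathcal H_X\text{ is warranting}\iff W\subseteq Cl(X).\tag{2}$$
By confinement, a node lying on no line of $W$ keeps its whole subtree, and hence its mark, in $\mathcal H_X$.

Suppose that $\lambda\in W\setminus Cl(X)$. By confinement, $\lambda$ is not cut. Consider a con node of $\lambda$ and a child of it that is not on $\lambda$. This child is marked $D$ in $\mathcal T$. It lies on no line of $W$, since such a line would part from $\lambda$ at a con node, so it remains marked $D$. Working upwards from the leaf, the marks along $\lambda$ are unchanged, and $\mathcal H_X$ is not warranting.

Suppose instead that $W\subseteq Cl(X)$. We show, by induction from the leaves, that every surviving pro node $u$ on a line $\lambda\in W$ is marked $U$ in $\mathcal H_X$. Let $v$ be a surviving child of $u$.

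- If $v$ lies on a line of $W$, that line is cut at a con node below $v$. The pro node following $v$ on it therefore survives, and is marked $U$ by induction. So $v$ is marked $D$.
- Otherwise $v$ has the same mark as in $\mathcal T$. If this were $U$, we could follow $\lambda$ to $u$, move to $v$, and continue as in Proposition 2 to obtain an attacking line $\mu\notin W$ of $\mathcal T$. Each line of $W$ parts from $\mu$ either at $u$ or where it parts from $\lambda$, hence at a pro node. This contradicts the maximality of $W$. So $v$ is marked $D$.

Thus $u$ is marked $U$. Taking $u$ to be the root proves (2).

For $*^\omega$, confinement gives $op(\lambda)=\emptyset$ for $\lambda\in W$, since every cut leaves a segment ending in a pro node. So $\Lambda=W$, and its balanced subsets are those $X$ with $W\subseteq Cl(X)$.

For $*^c$, we have $O^c(\emptyset)=W$, and $O^c(W)=\emptyset$ by Lemma 1 and (2). So again $\Lambda=W$. By Lemma 2 and (2), its balanced subsets are the same as before. Both operators therefore delete the same rules. $\square$

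## 6 Related Work

The closest work is MRFGS, which extends the preliminary treatment of Moguillansky et al. (2008). Selections, incisions, preservation, attacking sets, hypothetical trees, and the requirement that open lines be closed all come from this line of research. Proposition 2 is essentially their Theorem 1, with the usual walk through a game tree replacing their classification of lines. Example 1 also refutes their Lemma 7 and Theorem 6, and Example 2 refutes their Theorem 7. The published proof derives success and core-retainment from those two theorems.

Moguillansky, Wassermann and Falappa (2012) axiomatize a variant of ATC for propositional knowledge bases. As described in Section 7.1 of MRFGS, it uses one global incision for the whole tree and no selection function. The idea of treating deletions globally is therefore already present in ATC. Definition 6 applies it while retaining the selections and criteria of the DeLP operator. Our counterexamples do not address that variant.

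The last step of Theorem 2, in which a minimal removal is shown to need each of its elements, is the standard argument for maxichoice contraction (Alchourrón and Makinson 1982). Core-retainment is due to Hansson (1991). We know of no earlier correction of the theorem of MRFGS.

## 7 Conclusions

The published argument warranting revision can leave the new argument defeated, and it can delete a rule that never obstructs its warrant. Both defects disappear when open lines are computed from the joint effect of the incisions. The three postulates then follow, under the original hypotheses, from two observations: an incised line is closed, and an open line is not. For the uncorrected operator, we have proved the postulates under confinement and shown that they fail in general.
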